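# The Price of Removing the Winner's Curse: The Bias–Variance Frontier for the Maximum Expected Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much variance it costs to reduce the bias when estimating the largest of $M$ normal means. For every $M$ and every bound $b$ on the worst-case bias, we find the logarithm of the least possible worst-case variance, up to factors polylogarithmic in $M$. A shifted maximum sample average has bias at most $\sqrt{(\log M)/2}$ and variance at most one. Reducing this bias to a fraction $\beta<1$ costs variance $\exp(M^{\alpha(\beta)+o(1)})$, and we identify the exponent $\alpha(\beta)>0$. For small $b$, the logarithm of the variance is $\sqrt M/b^2$, up to the same factors. It follows that the maximum sample average and many-fold cross validation have asymptotically the narrowest range of bias among all estimators with variance $\exp(M^{o(1)})$.

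## 1 Introduction

The best of several noisy scores tends to exceed the best true score. Van Hasselt (2013) studied this effect for the *maximum estimator* (ME), which reports the largest sample average, and for *cross validation* (CV). The first errs upward and the second errs downward, and variants of CV exchange bias against variance. No estimator is unbiased. This leaves open how small the bias of an arbitrary estimator can be made, and at what cost.

Formally, we observe $X\sim N(\mu,I_M)$, with $M\ge2$, and estimate $\mu_*=\max_i\mu_i$. This covers $N$ normal samples per variable with a known common variance $\sigma^2$, measured in units of $\sigma/\sqrt N$. Estimators may be randomized. The *bias–variance frontier* is
$$
V(M,b)=\inf\Big\{\sup_\mu \mathrm{Var}_\mu(\hat\mu_*)\ :\ \sup_\mu|E_\mu\hat\mu_*-\mu_*|\le b\Big\}.
$$

Let $b_M=\sqrt{(\log M)/2}$. The ME has bias in $[0,2b_M]$, and its variance is at most one by the Gaussian Poincaré inequality. Subtracting $b_M$ therefore gives $V(M,b_M)\le1$.

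In this paper we show that, for all $M$ and $b$,
$$
\log\big(e+V(M,b)\big)\quad\text{equals}\quad M^{\alpha(b/b_M)}\,(1+b^{-2})
$$
up to factors polylogarithmic in $M$. The exponent $\alpha(\beta)$ falls from $1/2$ to $0$ as $\beta$ goes from $0$ to $1$, and it is positive for every $\beta<1$. Thus, for large $M$, no estimator with variance polynomial in $M$ improves on the worst-case bias of the shifted ME by any fixed percentage. This applies to bootstrap, jackknife, Bayesian and smoothing corrections alike.

**Overview.** Section 2 states the main theorem and explains the lower bound. Section 3 applies it to the ME and CV, and constructs an estimator that attains it. Section 4 evaluates the frontier in several regimes. Sections 5 and 6 discuss the result and conclude. Proofs are in the appendix.

### 1.1 Related Work

Unbiased estimation of $\mu_*$ was ruled out by Blumenthal and Cohen (1968) and Dhariyal et al. (1985). Doss and Sethuraman (1989) and Hirano and Porter (2012) showed that in such problems the variance must diverge as the bias vanishes. These results do not give the rate or its dependence on $M$.

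Derumigny and Schmidt-Hieber (2023) derive quantitative trade-offs in other models from change-of-measure inequalities. Such an inequality, applied here to $\mu=0$ and one randomly placed larger mean, gives a variance bound of order at most $M$.

Other work concerns specific estimators. D'Eramo et al. (2016) propose a weighted estimator, and Berman et al. (2026) study corrections for selection bias. Viakhirev et al. (2026) give sharp distribution-free bias bounds for the ME and CV, which settle the conjecture in van Hasselt (2013). We know of no published determination of the frontier over all estimators.

Several of our tools are borrowed.

- Chebyshev polynomials and Markov's inequality explain the square root in approximate inclusion–exclusion (Linial and Nisan, 1990) and in the approximate degree of OR (Nisan and Szegedy, 1994).
- Unbiased estimation of an approximation to a non-smooth functional is used by Lepski et al. (1999) and Cai and Low (2011).
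- Finding least favorable priors by duality and complex analysis follows Polyanskiy and Wu (2019), who build on Donoho and Liu (1991).
- The function $G$ below describes, on $(0,1]$, the detection boundary of Ingster (1997) and Donoho and Jin (2004).
- Splitting a normal observation by adding noise is discussed by Rasines and Young (2023).

### 1.2 Preliminaries

We write $\ell=\log M$ and $\Lambda(M,b)=\log(e+V(M,b))$. The letters $c,C$ denote positive absolute constants that may change between uses. We write $A\lesssim B$ if $A\le(C\ell)^CB$.

The standard normal density is $\varphi$, and $\operatorname{sinc}z=(\sin z)/z$. For a bounded function $\psi$, we write $E_m\psi=(\psi*\varphi)(m)$ for its mean under $N(m,1)$. For finite measures $P,Q$ on $\mathbb R$, let
$$
\mathrm{Hel}(P,Q)=\int\big(\sqrt{P*\varphi}-\sqrt{Q*\varphi}\,\big)^2 .
$$

## 2 The Cost of a Small Bias

We first define the exponent. Let
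$$
G(x)=\begin{cases}1/2,&x\le0,\\ 1/2+x^2,&0\le x\le1/2,\\ 2x-x^2,&1/2\le x\le1,\\ 1,&x\ge1.\end{cases}
$$
Call a subharmonic function $v$ on $\mathbb C$ *admissible* if $v(x+iy)\le G(x)+y^2$ everywhere and $v\le0$ on $(-\infty,0]$. For $\theta\ge0$, let
$$
\gamma(\theta)=\sup\{v(\theta):v\text{ admissible}\}.
$$
For $0<\beta<1$, define $\alpha=\alpha(\beta)$ by
$$
\gamma\Big(\frac{\beta}{\sqrt{1-\alpha}}\Big)=\frac{1-2\alpha}{1-\alpha}.\tag{1}
$$
For $\beta\ge1$, put $\alpha(\beta)=0$.

**Lemma 1.** *The function $\gamma$ is non-decreasing, and $\gamma(r\theta)\ge r^2\gamma(\theta)$ for $0<r\le1$. For $0<\beta<1$, equation (1) has a unique root in $(0,1/2)$, and*
$$
c\sqrt\beta\le\tfrac12-\alpha(\beta)\le C\sqrt\beta .
$$
*For $1/\sqrt5\le\beta\le1$,*
$$
\alpha(\beta)=\tfrac12\big(1-\beta\sqrt{2-\beta^2}\big),\qquad\text{equivalently}\qquad\beta=\sqrt{1-\alpha}-\sqrt\alpha .
$$

Our main result holds uniformly in $M$ and $b$.

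**Theorem 1.** *There is an absolute constant $C$ such that, for all $M\ge2$ and $b>0$,*
$$
(C\log M)^{-C}\ \le\ \frac{\log\big(e+V(M,b)\big)}{M^{\alpha(b/b_M)}\,(1+b^{-2})}\ \le\ (C\log M)^{C}.
$$

**The meaning of the exponent.** For $b<b_M$ and $\alpha=\alpha(b/b_M)$, set
$$
L=M^\alpha,\qquad\varepsilon=L/M=e^{-n},\qquad\lambda=\sqrt{2n},\qquad\theta=2b/\lambda.\tag{2}
$$
Then $\ell/2\le n\le\ell$ and $0<\theta<1$, and (1) becomes
$$
M\varepsilon^{\gamma(\theta)}=L^2.\tag{3}
$$

Informally, the expectation of an estimator with bias $b$ must distinguish "all means are at most $0$" from "some mean exceeds $2b$". A test with error probability $e^{-L}$ can make this distinction once about $R=M\varepsilon^{\gamma(\theta)}$ means exceed $2b$. Smaller counts must be handled by extrapolation. This takes a polynomial of degree $\sqrt R$ and costs variance about $e^{\sqrt R}$. The test must be reliable enough to offset the growth of that polynomial, which gives $L=\sqrt R$.

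**The lower bound.** For probability measures $P,Q$ and $t\in[0,1]$, let $\pi_t$ be the prior under which $\mu_M=0$ and $\mu_1,\dots,\mu_{M-1}$ are iid from $(1-t)P+tQ$. If the variance is small, the mean of an estimator under $\pi_t$ is close to a low-degree polynomial in $t$. Such a polynomial cannot follow the abrupt rise of the maximum near $t=0$.

**Lemma 2.** *Suppose that $\mathrm{Hel}(P,Q)\le\varepsilon$, that $E_{\pi_t}\mu_*^2\le D^2$ for all $t$, and that*
$$
E_{\pi_\tau}\mu_*-E_{\pi_0}\mu_*\ge2b+\Delta
$$
*for some $\tau\in(0,1]$ and $\Delta>0$. Let $d=\lceil\sqrt{\Delta/(8D\tau)}\,\rceil$. If $d\ge4eM\varepsilon$, then*
$$
V(M,b)+4D^2\ge\frac{\Delta^2}{64}\Big(\frac{d}{eM\varepsilon}\Big)^d .
$$

We use two pairs of priors, one for moderate bias and one for small bias.

**Lemma 3.** *Let $n\ge1$, $\varepsilon=e^{-n}$, $0<\theta\le2$ and $a=\theta\sqrt{2n}$. There are probability measures $P$ on $(-\infty,0]$ and $Q$ on $(-\infty,0]\cup\{a\}$ with*
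$$
\mathrm{Hel}(P,Q)\le6\varepsilon,\qquad Q(\{a\})\ge c\,\varepsilon^{\gamma(\theta)}/n .
$$

**Lemma 4.** *There is an absolute constant $\kappa_0>0$ with the following property. If $a>0$ and $k=(\kappa_0/(a\ell))^2\ge\ell$, there are probability measures $P,Q$ with*
$$
\mathrm{Hel}(P,Q)\le e^{-k},\quad Q(\{a\})\ge\frac15,\quad\int m_+\,dP\le\frac a{20M},\quad\int_{m>a}m^2\,d(P+Q)\le\frac{a^2}{10M}.
$$

## 3 Estimators on the Frontier

### 3.1 The Maximum Estimator and Cross Validation

The *bias range* of an estimator is the supremum of its bias over $\mu$ minus the infimum. By $K$-fold CV we mean the standard variant, which selects on $K-1$ folds, evaluates on the remaining fold, and averages over the folds.

**Corollary 1.** *As $M\to\infty$, every sequence of estimators with worst-case variance at most $\exp(M^{o(1)})$ has bias range at least $(1-o(1))\sqrt{2\log M}$. The ME attains this bound with non-negative bias. If $K\to\infty$ and $K\le M$, then $K$-fold CV attains it with non-positive bias.*

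Within this class, one can choose the direction of the bias, but its worst-case range cannot be reduced to first order.

### 3.2 The Inclusion–Exclusion Estimator

To go below $b_M$, we estimate the indicator of $\mu_*\le t$ for each threshold $t$ and integrate over $t$. Fix $\kappa=1/(10\ell)$ and $\delta=M^{-C_0}$, where $C_0$ is a large absolute constant.

**Splitting.** Generate independent vectors $X^{(j)}\sim N(\mu,\sigma_j^2I)$, $j=0,1,2$, with $\sigma_0^2=\sigma_2^2=2/\kappa$ and $\sigma_1^2=1/(1-\kappa)$. Their precision-weighted average is sufficient and has the law of $X$, so they can be simulated from $X$.

**Counting.** For a resolution $r>0$, let $\xi_1,\dots,\xi_M$ be iid with density proportional to $\operatorname{sinc}^{2j}(3x/r)$, where $j=\lceil C_1\ell\rceil$ and $C_1$ is large compared with $C_0$. For a level $u$, let
$$
S=\#\{i:\mu_i+\xi_i>u+r\}.
$$
For $R>1$, let $d=\lceil\sqrt R\log(2/\delta)\rceil$. With $T_d$ the Chebyshev polynomial, define
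$$
p(s)=T_d\Big(\frac{R+1-2s}{R-1}\Big)\Big/T_d\Big(\frac{R+1}{R-1}\Big),\qquad U(\mu)=E\,p(S).
$$
Then $p(0)=1$ and $|p|\le\delta$ on $[1,R]$, since the denominator is at least $\frac12e^{2d/\sqrt R}$. So $U(\mu)$ is close to $P(S=0)$ unless $S$ can exceed $R$. The appendix gives a bounded unbiased estimator $\hat U(X^{(2)})$ of $U(\mu)$.

**Screening.** A second statistic $\hat A(X^{(1)})$ suppresses the cases in which many means are large. Its main ingredient is the following counterpart of Lemma 3.

**Lemma 5.** *Let $n\ge2$, $\varepsilon=e^{-n}$, $\lambda=\sqrt{2n}$ and $0<\theta\le1$. There is a function $\psi:\mathbb R\to[-\frac12,\frac12]$ such that $h=\psi*\varphi$ is non-negative and non-decreasing, and*
$$
h(0)\le\varepsilon,\qquad E_m\psi^2\le\varepsilon\ \text{ for }m\le0,\qquad h(\theta\lambda)\ge c\,n^{-7}\varepsilon^{1-\gamma(\theta)}.
$$

**Integration.** Let $\hat m=\max_iX_i^{(0)}$. The inclusion–exclusion estimator is
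$$
\hat\mu_*^{\rm IE}=\hat m+w+\frac a2-\int_{\hat m-w}^{\hat m+w}\hat A(X^{(1)}-t\mathbf 1)\,\hat U(X^{(2)}-t\mathbf 1)\,dt.\tag{4}
$$

**Theorem 2.** *For $0<b<b_M$, one can choose $\hat A$ and $a,r,u,R,w$ so that, for every $\mu$,*
$$
|E_\mu\hat\mu_*^{\rm IE}-\mu_*|\le b,\qquad\log\big(e+\mathrm{Var}_\mu\hat\mu_*^{\rm IE}\big)\lesssim M^{\alpha(b/b_M)}(1+b^{-2}).
$$

## 4 Concrete Illustrations

The following statements follow from Theorem 1 and Lemma 1.

**Removing a fraction of the bias.** Bias $\beta b_M$ costs variance $\exp(M^{\alpha(\beta)+o(1)})$, with these exponents.

| $\beta$ | $1$ | $0.9$ | $0.75$ | $0.5$ | $1/\sqrt5$ | $\to0$ |
|---|---|---|---|---|---|---|
| $\alpha(\beta)$ | $0$ | $0.009$ | $0.050$ | $0.169$ | $0.2$ | $\to0.5$ |

Conversely, with a variance budget $\exp(M^s)$, $0<s<1/5$, the least worst-case bias is $(\sqrt{1-s}-\sqrt s+o(1))\,b_M$.

**A bias of one standard error.** For $b=1$ and $M\to\infty$,
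$$
\log V(M,1)=\sqrt M\,\exp\!\big(-\Theta((\log M)^{3/4})\big).
$$

**Nearly unbiased estimation.** For $b\le(\log M)^{-3/2}$, the quantity $\Lambda(M,b)$ equals $\sqrt M/b^2$ up to factors polylogarithmic in $M$. Equivalently, once $\log V\ge(C\ell)^C\sqrt M$, the least worst-case bias at variance $V$ is $M^{1/4}/\sqrt{\log V}$, up to such factors. These factors do not depend on $b$ or $V$.

## 5 Discussion

The lower bound applies to any class of distributions that contains this normal model, so it also constrains distribution-free estimators. The upper bound uses normality and a known variance. The estimator (4) serves to locate the frontier, and its variance makes it unsuitable for practice.

Two gaps remain. We do not determine the logarithmic factors, which can dominate $M^\alpha$ for moderate $M$. For $\beta<1/\sqrt5$, we characterize $\alpha(\beta)$ by (1) but give no closed form.

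The result concerns the worst case over $\mu$. It does not exclude useful corrections when the means are known to be well separated or to follow a known prior.

## 6 Conclusion

We determined the bias–variance frontier for the largest of $M$ normal means, up to polylogarithmic factors in the logarithm of the variance. At any polynomial variance, the maximum estimator and many-fold cross validation already have the smallest bias range, to first order. Every fixed proportional improvement is attainable, at a variance exponential in a power of $M$.

## Appendix

We use four standard facts.

**(F1) Markov's inequality.** A real polynomial $q$ of degree $d$ satisfies $\sup|q'|\le2d^2\sup|q|$ on an interval of length one. For $d\ge1$ it follows that $\int|q|\ge\sup|q|/(8d^2)$ on that interval.

**(F2) The slit disc.** Let $v$ be subharmonic on $\mathbb C$ and let $x$ be real. Suppose $v\le B$ on $|z-x|\le r$, where $B\ge0$, and $v\le0$ on $[x-r,x]$. Then $v(z)\le2B\sqrt{|z-x|/r}$ in the disc. Indeed, a square root maps the slit disc to a half-disc, and the circular boundary has harmonic measure at most $\frac4\pi\arctan\sqrt{|z-x|/r}$. In particular, an admissible $v$ satisfies
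$$
v(z)\le4\sqrt{|z-x|}\qquad\text{for }x\le0,\ |z-x|\le1.\tag{5}
$$

**(F3) Normalization.** If two measures have mass at least one, normalizing them to probability measures does not increase $\mathrm{Hel}$. This holds because projection onto the unit ball of $L^2$ is a contraction.

**(F4) $L^2$ extension** (Ohsawa, 1988, for a point in $\mathbb C$). If $\Phi$ is subharmonic on $\mathbb C$ and $\Phi(z_0)>-\infty$, there is an entire $f$ with
$$
|f(z_0)|^2=e^{\Phi(z_0)},\qquad\int_{\mathbb C}\frac{|f(z)|^2e^{-\Phi(z)}}{(1+|z-z_0|^2)^2}\,dx\,dy\le C,
$$
where $C$ is absolute.

### Proof of Lemma 1

The function $G$ is non-decreasing, and $G(x)/x^2$ is non-increasing for $x>0$. Hence, if $v$ is admissible, so are $v(z-t)$ for $t\ge0$ and $r^2v(z/r)$ for $0<r\le1$. This proves the first two claims, and they imply that $\gamma$ is continuous on $(0,\infty)$.

Clearly $\gamma\le G$. Since $2x-x^2\le G(x)$ for all $x$, the function $\mathrm{Re}(2z-z^2)$ is admissible. So $\gamma=G$ on $[1/2,1]$, and $\gamma=1$ on $[1,\infty)$.

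By (5), $\gamma(\theta)\le4\sqrt\theta$ on $[0,1]$. For the reverse bound, let $g(\zeta)=\log|\zeta+\sqrt{\zeta^2-1}|\ge0$ be the Green function of $[-1,1]$. It is subharmonic on $\mathbb C$, vanishes on $[-1,1]$, and is at most $\log(2|\zeta|+1)$.

Put $\zeta(z)=\operatorname{sinc}(z-1)/\sin1$. This function maps $(-\infty,0]$ into $[-1,1]$, and $|\zeta(x+iy)|\le e^{|y|}/\sin1$. Thus
$$
\tfrac14g(\zeta(x+iy))\le\tfrac14\big(|y|+\tfrac54\big)\le\tfrac12+y^2,
$$
and $\frac14g\circ\zeta$ is admissible. On $[0,1]$ we have $\zeta(\theta)\ge1+c\theta$, so $\gamma(\theta)\ge c\sqrt\theta$.

The left side of (1) is positive, continuous and non-decreasing in $\alpha$, and it is below one at $\alpha=0$. The right side decreases strictly from $1$ to $0$ on $[0,1/2]$. So there is a unique root. At the root, $\theta=\beta/\sqrt{1-\alpha}$ is below one, because $\gamma(\theta)<1$. The identity $1-2\alpha=(1-\alpha)\gamma(\theta)$ now gives the bounds on $\frac12-\alpha$.

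Finally, let $0\le\alpha\le1/5$ and $\beta=\sqrt{1-\alpha}-\sqrt\alpha$. Then $\theta=1-\sqrt{\alpha/(1-\alpha)}$ lies in $[1/2,1]$, and $\gamma(\theta)=1-(1-\theta)^2$ satisfies (1). ∎

### Proof of Lemma 2

Let $T$ have absolute bias at most $b$ and variance at most $V<\infty$. Since $\mu_*\ge0$ under each prior, $2b+\Delta\le D$. Hence $E_{\pi_{1/2}}T^2\le V+4D^2$.

Let $f_P=P*\varphi$, $f_Q=Q*\varphi$ and $\zeta=(f_Q-f_P)/(f_Q+f_P)$. Under $\pi_{1/2}$, the variables $\zeta(X_i)$, $i<M$, are iid with mean zero and variance
$$
\int\frac{(f_Q-f_P)^2}{2(f_Q+f_P)}\le\varepsilon .
$$
The likelihood ratio of the data under $\pi_t$ against $\pi_{1/2}$ is $\prod_{i<M}(1+(2t-1)\zeta(X_i))$. Let $s_k$ be the $k$th elementary symmetric polynomial in the $\zeta(X_i)$. Then
$$
E_{\pi_t}T=\sum_k(2t-1)^kE_{\pi_{1/2}}[Ts_k].
$$
For $k\ge1$ we have $E_{\pi_{1/2}}s_k^2\le\binom{M-1}k\varepsilon^k\le(eM\varepsilon/k)^k$. By Cauchy–Schwarz and $d\ge4eM\varepsilon$, the terms with $k\ge d$ contribute at most
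$$
2\sqrt{V+4D^2}\,(eM\varepsilon/d)^{d/2}
$$
in absolute value, for every $t\in[0,1]$.

Suppose this quantity is at most $\Delta/4$. The remaining terms form a polynomial $q$ of degree at most $d-1$, with $|q|\le2D$ on $[0,1]$ and $q(\tau)-q(0)\ge\Delta/2$. By (F1),
$$
\Delta/2\le4(d-1)^2D\tau<\Delta/2,
$$
a contradiction. So the quantity exceeds $\Delta/4$, which proves the lemma. ∎

### Proof of Lemma 3

Let $\lambda=\sqrt{2n}$ and $J=[-\lambda\sqrt n,0]$. Let $\nu$ put mass $1/4$ at each endpoint of $J$ and spread mass $1/2$ uniformly over $J$. Put $f_0=\nu*\varphi$. Considering $x\in J$ and $x\notin J$ separately shows that
$$
\varphi(x-m)\le Bf_0(x)\qquad\text{for all }m\in J,\ x\in\mathbb R,
$$
where $B=Cn\ge1$.

Let $\mathcal C\subset L^1(\mathbb R)$ consist of the functions $\rho*\varphi+g_1+g_2$, where $\rho$ is a signed measure on $J$ and
$$
|\rho|(J)\le1,\qquad\int|g_1|\le\varepsilon,\qquad\int g_2^2/f_0\le\varepsilon .
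$$
This set is convex and has $0$ as an interior point. We claim that it contains $\omega\varphi(\cdot-a)$ for $\omega=\varepsilon^{\gamma(\theta)}/(e^6B)$.

Suppose not. The Hahn–Banach theorem gives a non-zero $\psi\in L^\infty$ such that $h=\psi*\varphi$ satisfies, after scaling,
$$
\omega h(a)\ge\sup_J|h|+\varepsilon\|\psi\|_\infty+\Big(\varepsilon\int\psi^2f_0\Big)^{1/2}=\varepsilon.\tag{6}
$$
So $|\psi|\le1$, and for $m\in J$ we have $|h(m)|\le\varepsilon$ and $E_m\psi^2\le B\varepsilon$.

We show that
$$
E_{\lambda x}|\psi|\le B\varepsilon^{1-G(x)}\qquad\text{for }x\ge-\sqrt n .
$$
For $x\le0$ this is Cauchy–Schwarz, and for $x\ge1$ it follows from $|\psi|\le1$. For $0<x<1$, change measure to $N(0,1)$ and apply Hölder's inequality with exponent $q=\min(2,1/x)$ on the likelihood ratio. The conjugate exponent is at least two, so
$$
E_{\lambda x}|\psi|\le(B\varepsilon)^{1-1/q}e^{(q-1)nx^2}\le B\varepsilon^{1-G(x)}.
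$$

The function $h$ is entire, and $|h(\lambda(x+iy))|\le e^{ny^2}E_{\lambda x}|\psi|$. Consider the subharmonic function
$$
v_0(z)=1+n^{-1}\log\big(|h(\lambda z)|/B\big).
$$
It is at most $G(x)+y^2$ for $x\ge-\sqrt n$, at most $1+y^2$ everywhere, and at most $0$ on $[-\sqrt n,0]$. It follows that $(nv_0(z)-\mathrm{Re}\,z^2)/(n+1)$ is admissible; for $x<-\sqrt n$ it is at most $y^2$. Hence
$$
nv_0(\theta)\le(n+1)\gamma(\theta)+\theta^2\le n\gamma(\theta)+5 .
$$
This says $|h(a)|\le e^5B\varepsilon^{1-\gamma(\theta)}$, which contradicts (6).

So $\omega\varphi(\cdot-a)=\rho*\varphi+g$, with $g=g_1+g_2$ as above. Let
$$
\tilde P=\nu+\rho_+,\qquad\tilde Q=\nu+\rho_-+\omega\delta_a,
$$
where $\delta_a$ is the point mass at $a$. Their convolutions with $\varphi$ are at least $f_0$ and differ by $g$. Therefore
$$
\mathrm{Hel}(\tilde P,\tilde Q)\le\int\min\big(|g|,g^2/f_0\big)\le\int\big(2|g_1|+4g_2^2/f_0\big)\le6\varepsilon .
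$$
Both masses lie in $[1,3]$. Normalize and use (F3). ∎

### Proof of Lemma 4

Let $W(m)=1$ for $m\le0$ and $W(m)=10M(1+m^2/a^2)$ for $m>0$. We claim that there are a signed measure $\rho$ and a function $g$ with
$$
\tfrac12\varphi(\cdot-a)=\rho*\varphi+g,\qquad\int W\,d|\rho|\le1,\qquad\int|g|\le e^{-k}.
$$
Otherwise, separation as in the previous proof gives an entire function $h$ with
$$
h(a)\ge2,\qquad|h|\le W\text{ on }\mathbb R,\qquad|h(x+iy)|\le e^{k+y^2/2}.
$$

Let $F(z)=h(z)\operatorname{sinc}^2(\sqrt k\,z)$. Then $|F|\le1$ on $(-\infty,0]$, and $|F|\le B=10M(1+\ell^2/\kappa_0^2)$ on $\mathbb R$. Also $|F|\le e^{4k}$ on the strip $|y|\le\sqrt k$. The three-lines theorem gives $|F(x+iy)|\le Be^{4\sqrt k|y|}$ on that strip.

The disc about $0$ of radius $r=\ell/\sqrt k$ lies in the strip. On it,
$$
\log|F|\le\log B+4\ell\le C\ell\log(e/\kappa_0).
$$
For small $\kappa_0$ we have $a/r=\kappa_0/\ell^2<1$, and (F2) gives
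$$
\log|F(a)|\le C\sqrt{\kappa_0}\,\log(e/\kappa_0).
$$
But $F(a)\ge2\operatorname{sinc}^2(\kappa_0/\ell)$. For a small enough absolute $\kappa_0$, this is a contradiction.

Now take $\tilde P=\delta_0+\rho_+$ and $\tilde Q=\delta_0+\rho_-+\frac12\delta_a$. Their masses lie in $[1,5/2]$, and $\mathrm{Hel}(\tilde P,\tilde Q)\le\int|g|\le e^{-k}$. Normalize and use (F3). The moment bounds follow from $m_+\le aW(m)/(20M)$ and $m_+^2\le a^2W(m)/(10M)$. ∎

### Proof of Theorem 1

For $b\ge b_M$, the shifted ME gives $1\le\Lambda\le\log(e+1)$, which proves both bounds. For $b<b_M$, the upper bound is Theorem 2, proved below. We prove the lower bound in two cases, with $c_0$ a small absolute constant.

*Case $b\le c_0\ell^{-3/2}$.* Use Lemma 4 with $a=50b$. Taking $c_0$ small makes $k/\ell$ larger than any given absolute constant. In particular $4eMe^{-k}\le e^{-k/2}$.

With $\tau=1/(M-1)$ we have
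$$
E_{\pi_t}\mu_*^2\le1.1\,a^2,\qquad E_{\pi_0}\mu_*\le0.05\,a,\qquad E_{\pi_\tau}\mu_*\ge(1-e^{-1/5})a\ge0.18\,a .
$$
So Lemma 2 applies with $D=2a$, $\Delta=0.09a$ and $d\ge\max(1,c\sqrt M)$. It gives $V(M,b)\ge a^2(ce^{kd/2}-16)$. Since $a\ge\kappa_0k^{-3/2}$ and $k$ is large,
$$
\Lambda(M,b)\ge\frac{kd}4\ge\frac{c\sqrt M}{b^2\ell^2}.
$$
This suffices because $\alpha\le1/2$.

*Case $c_0\ell^{-3/2}<b<b_M$.* Use the notation (2). Here $1+b^{-2}\lesssim1$. Since $\Lambda\ge1$, we may assume that $M$ is large and $L\ge\ell^4$.

Apply Lemma 3 with $\varepsilon'=\varepsilon\ell^{-4}$ and $a=2b(1+2/\ell)$. Its parameter $\theta'$ is at most $\theta(1+2/\ell)$, so $\gamma(\theta')\le\gamma(\theta)+8/\ell$ by Lemma 1. By (3),
$$
q=Q(\{a\})\ge c\,\varepsilon^{\gamma(\theta)}\ell^{-5}=\frac{cL^2}{M\ell^5}.
$$
Take $\tau=\ell/((M-1)q)\le C\ell^6/L^2\le1$. Then $E_{\pi_0}\mu_*=0$ and
$$
E_{\pi_\tau}\mu_*\ge a(1-1/M)\ge2b+a/\ell .
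$$
In Lemma 2, take $D=a$ and $\Delta=a/\ell$. Then $d\ge cL\ell^{-7/2}$, which for large $M$ exceeds $4eM\cdot6\varepsilon'=24eL\ell^{-4}$. Hence
$$
V(M,b)\ge a^2\Big(\frac{4^d}{64\ell^2}-4\Big).
$$
Since $d\ge c\sqrt\ell$ and $a\ge c\ell^{-3/2}$, we obtain $\Lambda\ge d\ge cL\ell^{-7/2}$ for large $M$. ∎

### Proof of Corollary 1

Fix $\beta<1$. An estimator with bias range at most $2\beta b_M$ can be shifted to have absolute bias at most $\beta b_M$. By Theorem 1, its worst-case variance is at least $\exp(M^{\alpha(\beta)-o(1)})$, where $\alpha(\beta)>0$. This proves the lower bound. The ME was treated in Section 1.

For CV, each fold average is $N(\mu,KI)$. The selection vector for a fold is $\mu+Z$, with $Z\sim N(0,\frac K{K-1}I)$ independent of that fold. If $I$ is the selected index and $i_*$ is optimal, then
$$
0\le\mu_*-\mu_I\le\max_iZ_i-Z_{i_*}.
$$
So the bias lies in $[-\sqrt{2\ell K/(K-1)},0]$; see also Viakhirev et al. (2026). Each fold's estimate has mean squared error at most $K+C\ell$. By Jensen's inequality, so does their average. ∎

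### Proof of Lemma 5

*Step 1: an entire function.* Write $\gamma=\gamma(\theta)$. Choose an admissible $v$ with $v(\theta)\ge\gamma-1/n$. Apply (F4) with $\Phi=(n-1)v$ and $z_0=\theta$, and set
$$
F(z)=f(z)\,\overline{f(\bar z)}\,e^{-z^2/4}.
$$
Then $F\ge0$ on $\mathbb R$ and $F(\theta)\ge e^{n\gamma-3}$.

The mean-value inequality on the disc $\mathcal D$ of radius $n^{-2}$ about $z=x+iy$ gives
$$
|f(z)|^2\le Cn^4(1+|z|)^4\exp\big((n-1)\sup_{\mathcal D}v\big).
$$
Since $G$ is 1-Lipschitz, the exponent is at most $nG(x)+(n-1)y^2+2|y|+2$. For real $z\le0$ it is at most $4$, by (5). Therefore
$$
|F(x+iy)|\le Cn^4e^{nG(x)+(n-1/2)y^2-x^2/8},\qquad F(x)\le Cn^4e^{-x^2/8}\ \text{ for }x\le0.\tag{7}
$$

In particular, $|F|\le e^{Cn}$ on $|z-\theta|\le2$. So a Taylor polynomial of degree $O(n)$ approximates $F$ on $[\theta-1,\theta]$ within $e^{-C'n}$, for any chosen constant $C'$. Applying (F1) to this polynomial gives
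$$
\int_{\theta-1}^\theta F\ge c\,n^{-2}e^{n\gamma}.
$$

*Step 2: monotonicity.* For a small absolute constant $c_1$, define the entire function $h$ by
$$
h(\lambda z)=c_1n^{-5}\varepsilon\int_0^\infty F(z-s)\,ds .
$$
On $\mathbb R$ it is non-negative and non-decreasing. By Step 1, $h(0)\le\varepsilon$ and $h(\theta\lambda)\ge cn^{-7}\varepsilon^{1-\gamma}$. By (7) and the monotonicity of $G$,
$$
|h(m+iy)|\le Cc_1n^{-1}\varepsilon^{1-G(m/\lambda)}e^{y^2/2-y^2/(4n)}.\tag{8}
$$

*Step 3: deconvolution.* Let $Z,Z'$ be independent standard normals, and put $\psi(s)=Eh(s+iZ')$. This is real. By (8), rotation invariance and the mean-value property,
$$
E_m\psi=Eh(m+Z+iZ')=h(m).
$$
The bound (8) also lets us shift the contour. For any real $m$,
$$
\psi(s)=\frac1{\sqrt{2\pi}}\int h(m+iy)\,e^{(m+iy-s)^2/2}\,dy,
$$
and so
$$
|\psi(s)|\le Cc_1n^{-1/2}\varepsilon^{1-G(m/\lambda)}e^{(m-s)^2/2}.
$$
Take $m=s$, and for $s>0$ take also $m=s/2$. Since $G\le1$ and $G(x)\le\frac12+x_+^2$,
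$$
\psi(s)^2\le Cc_1^2n^{-1}\min\big(1,\varepsilon e^{s_+^2/2}\big).
$$
The minimum is non-decreasing in $s$, and its standard normal mean is at most $\varepsilon(1+\lambda)$. For small $c_1$ we get $|\psi|\le\frac12$ and $E_m\psi^2\le\varepsilon$ for all $m\le0$. ∎

### Proof of Theorem 2

*Step 1: the estimator $\hat U$.* Since $\int\operatorname{sinc}^{2j}\ge c/\sqrt j$, the variable $\xi$ of resolution $r$ satisfies
$$
P(|\xi|\ge x)\le\frac\delta M\Big(\frac rx\Big)^2\qquad\text{for }x\ge r,\tag{9}
$$
once $C_1$ is large. Its characteristic function $\chi$ vanishes outside $[-\Omega,\Omega]$, where $\Omega=6j/r$. By Fourier inversion,
$$
\hat\eta_{r,\sigma}(x)=\frac12+\frac1{2\pi}\int_{-\Omega}^{\Omega}\chi(\omega)\,e^{\sigma^2\omega^2/2}\,\frac{\sin\omega x}{\omega}\,d\omega
$$
has mean $\eta_r(m)=P(m+\xi>0)$ under $N(m,\sigma^2)$. Expanding the exponential gives $|\hat\eta_{r,\sigma}-\eta_r|\le e^{\sigma^2\Omega^2/2}-1$. So both $|\hat\eta_{r,\sigma}|$ and $|1-\hat\eta_{r,\sigma}|$ are at most $e^{\sigma^2\Omega^2/2}$.

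The roots of $p$ lie in $[1,R]$, so $|p|\le M^d$ on $\{0,\dots,M\}$. Write $p(s)=\sum_kp_k\binom sk$. The coefficient $p_k$ is the $k$th forward difference of $p$ at $0$, so $|p_k|\le2^kM^d$ for $k\le M$. Define
$$
\hat U(x)=\sum_{k\le\min(d,M)}p_k\sum_{|I|=k}\ \prod_{i\in I}\hat\eta_{r,\sigma_2}(x_i-u-r).
$$
By independence, $E_\mu\hat U(X^{(2)})=U(\mu)$. Moreover,
$$
\log\big(e+\sup|\hat U|\big)\le Cd(\ell+\sigma_2^2\Omega^2)\lesssim\sqrt R\,(1+r^{-2}).\tag{10}
$$

*Step 2: reduction to one threshold.* We have $E(\hat m-\mu_*)^2\le C\ell^2$. Take $w=C\ell^2/(\kappa b)$, so that
$$
E\big(|\hat m-\mu_*|-w\big)_+\le\frac{E(\hat m-\mu_*)^2}{4w}\le\kappa b .
$$
Let $\hat A$ be bounded, with mean $A(\mu)=E_\mu\hat A(X^{(1)})$. Suppose that $0\le a\le2b(1-2\kappa)$ and that, for every $\mu$,
$$
\mathbf 1\{\mu_*\le0\}-\mathcal E(\mu_*)\le A(\mu)U(\mu)\le\mathbf 1\{\mu_*\le a\}+\mathcal E(\mu_*),\tag{11}
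$$
where $\mathcal E\ge0$ has integral at most $\kappa b$ over every interval of length $2w$.

Let $\Pi$ be projection onto $[\hat m-w,\hat m+w]$. The integral of $\mathbf 1\{t\ge x\}$ over this interval is $\hat m+w-\Pi(x)$. Applying (11) to $\mu-t\mathbf 1$ in (4) gives
$$
\Pi(\mu_*-a)+\frac a2-\kappa b\le E[\hat\mu_*^{\rm IE}\mid\hat m]\le\Pi(\mu_*)+\frac a2+\kappa b .
$$
Since $\Pi(\mu_*-a)\ge\Pi(\mu_*)-a$ and $E|\Pi(\mu_*)-\mu_*|\le\kappa b$, the absolute bias is at most $a/2+2\kappa b\le b$. Also,
$$
\mathrm{Var}\,\hat\mu_*^{\rm IE}\le C\ell^2+Cw^2\sup|\hat A|^2\sup|\hat U|^2.\tag{12}
$$
The factor $w^2$ is harmless, because $\log(e+w)\lesssim1+b^{-2}$. It remains to arrange (11).

*Step 3: $b<1/M$, or $M$ bounded.* By Lemma 1, $M^\alpha\ge c\sqrt M$ in these cases. Take $a=b$, $r=b/2$, $u=0$ and $R=M$. With $r'=Mr$, let
$$
\hat A(x)=\prod_i\big(1-\hat\eta_{r',\sigma_1}(x_i-r')\big).
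$$
Then $A(\mu)=\prod_i(1-\eta_{r'}(\mu_i-r'))$ lies in $[0,1]$. Also $|U-P(S=0)|\le\delta P(S\ge1)$, so $-\delta\le AU\le1$ for every $\mu$. By (9):

- If $\mu_*\le0$, both $1-A$ and $P(S\ge1)$ are at most $\delta(1+|\mu_*|/r')^{-2}$. So $1-AU$ is at most three times this.
- If $a<\mu_*\le2r'$, then $P(S=0)\le\delta$, so $|AU|\le2\delta$.
- If $\mu_*>2r'$, then $|AU|\le A\le\delta\,(r'/(\mu_*-r'))^2$.

Thus (11) holds with $\mathcal E(x)=18\delta(1+|x|/r')^{-2}$. Its total integral is $18\delta Mb\le\kappa b$ for large $C_0$. Finally, $|\hat A|\le\exp(CM\ell^2/r'^2)$. By (10) and (12),
$$
\log\big(e+\mathrm{Var}\,\hat\mu_*^{\rm IE}\big)\lesssim\sqrt M\,(1+b^{-2}).
$$

*Step 4: $M$ large and $1/M\le b<b_M$.* Use the notation (2). Let $\psi$ and $h$ be given by Lemma 5 for $\theta_1=(1-4\kappa)\theta$. Take
$$
u=\sigma_1\theta_1\lambda,\qquad r=\kappa b,\qquad a=u+2r,\qquad R=\ell^{20}L^2 .
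$$
Then $u\le2b(1-3\kappa)$, so $a\le2b(1-2\kappa)$. Also $d\le C\ell^{11}L\le R$. Lemma 1 gives $\gamma(\theta_1)\ge\gamma(\theta)-8\kappa$, and (3) gives $\varepsilon^{1-\gamma(\theta)}=1/L$. Hence
$$
h(u/\sigma_1)\ge\frac c{\ell^7L}.
$$

Let $Y(x)=\prod_i(1-\psi(x_i/\sigma_1))$ and $\hat A(x)=\mathbf 1\{Y(x)\ge\delta e^{-3L}\}$. For $|s|\le\frac12$ we have $(1-s)^{-1}\le1+s+2s^2$. So if $\mu_*\le0$, then $E[1/Y(X^{(1)})]\le(1+3\varepsilon)^M\le e^{3L}$, and therefore
$$
A(\mu)\ge1-\delta\qquad\text{when }\mu_*\le0.\tag{13}
$$

Suppose first that more than $R/2$ of the means exceed $u$. Since $h\ge0$,
$$
A(\mu)\le\delta^{-1}e^{3L}\prod_i\big(1-h(\mu_i/\sigma_1)\big)\le\delta^{-1}\exp\big(3L-c\ell^{13}L\big).
$$
Since $|U|\le M^d\le\exp(C\ell^{12}L)$, we get $|AU|\le\delta$ for large $M$. Here $\mu_*>0$, so (11) holds with error $\delta$.

Suppose instead that at most $R/2$ of the means exceed $u$. Then $S>R$ requires $\xi_i>r$ for more than $R/2$ indices. By (9) and a union bound, this has probability at most $\delta^{R/2}$. Thus
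$$
|U-P(S=0)|\le\delta+M^d\delta^{R/2}\le2\delta .
$$
Again by (9), $P(S=0)\ge1-\delta$ when $\mu_*\le0$, and $P(S=0)\le\delta$ when $\mu_*>a$. Together with (13), this proves (11) with $\mathcal E=4\delta$.

Since $b\ge1/M$, we have $8\delta w\le\kappa b$ for large $C_0$, as Step 2 requires. Finally, $|\hat A|\le1$, so (10) and (12) give
$$
\log\big(e+\mathrm{Var}\,\hat\mu_*^{\rm IE}\big)\lesssim L\,(1+b^{-2}).\qquad∎
$$
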